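# Binary versus Ordinal Feedback in Ranking Recovery with Arbitrarily Many Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang and Wang (2025) proved that binarizing ordinal paired comparisons improves the counting algorithm when the $n$ items are fixed and the number $L$ of comparisons per pair tends to infinity. We remove the restriction to fixed $n$, keeping their model, algorithm and loss. First, we prove that the ratio of the binary to the ordinal Kendall tau error is at most $Ce^{-L\Delta/2}$ once $L\Delta\ge C$. Here $\Delta$ is an explicit gap between pairwise error exponents, and $C$ does not depend on $n$. The factor $1/2$ is optimal, and for evenly spaced items we find the exact exponent at every exponential growth rate of $n$. Second, we draw the preferences from a density, so that items may be arbitrarily close. Binarization then wins beyond a single sample size that serves for all $n$. The limiting error ratio is an explicit function of $n/\sqrt L$, whose endpoints are the square root and the fourth root of $\mathrm{SNR}/(1+\mathrm{SNR})$, where SNR is the signal-to-noise ratio of the ordinal magnitude.

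## 1 Introduction

Rankings of products, teams and language-model responses are often built from paired comparisons. Each of $n$ items has a latent preference $\theta_i^\star$, and the task is to recover the order of these numbers. Binary models, such as the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952), record which item is preferred. Ordinal models also record by how much (Agresti, 1992).

For binary data, much is known when $n$ is large. Shah and Wainwright (2018) show that counting wins is optimal up to constants for top-$k$ recovery. Chatterjee and Mukherjee (2019) sort by wins to estimate stochastically transitive matrices, and Kunisky et al. (2024) analyze the Kendall tau error of this rule in tournaments with a common noise level. Chen et al. (2022) find a transition between polynomial and exponential minimax rates for full ranking in the BTL model.

A second line of work concerns the response scale itself. Afsharrad et al. (2026) develop reward models for ordinal feedback, and Shan et al. (2026) optimize binary rating scales. The work closest to ours is Xu et al. (2025). They introduce an ordinal model whose binarized version includes the BTL and Thurstone–Mosteller models. Let $R$ be the expected Kendall tau error of the counting algorithm on binarized data divided by that on ordinal data. Their main result (Theorem 6) is that, for fixed $n$, fixed preferences and non-degenerate magnitudes,
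$$
\lim_{L\to\infty}R=0. \tag{1}
$$
Hence $R<1$ beyond some unspecified sample size that depends on the whole instance.

Statement (1) gives no information when $n$ is comparable to $L$ or larger. The difficulty is that the ranking error is not monotone in the pairwise error probabilities. In Section A.1 we give instances where binarization decides every pair more accurately, yet $R$ is at least of order $\sqrt n$. Our contributions are as follows.

1. We replace (1) by a finite-sample exponential bound that holds for every $n$, with an explicit sample size threshold (Theorem 3). It needs no further assumption on the model. Its main ingredient is a two-sided estimate of the error of the counting algorithm with universal constants (Theorem 2).
2. We compute the exact exponent of $R$ for evenly spaced items when $n$ grows at any exponential rate (Theorem 4). This shows that the exponent in Theorem 3 cannot be improved.
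3. For preferences drawn from a density, we prove that one threshold for $L$ works for all $n$, although the gaps between items tend to zero. We also determine the limiting ratio (Theorem 5).

Section 2 recalls the model and the algorithm. Section 3 gives the finite-sample results, Section 4 treats random preferences, and Section 5 is a summary. The proofs are in the supplementary materials.

**Notation and Definitions.** We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. The indicator function is $\mathbb I$ and the standard normal distribution function is $\Phi$. We put $\mathrm{SNR}(X)=(\mathbb EX)^2/\mathrm{Var}(X)$ and $h(v)=v\wedge\sqrt v$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

## 2 Model and Method

### 2.1 Ordinal Comparison Model

We use the model of Xu et al. (2025). The link function $\phi$ is odd and strictly increasing. The pattern function $\psi_\gamma(k)$ is even in both $\gamma$ and $k$, and may take the value $-\infty$. A comparison with preference difference $\gamma$ has the law
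$$
\mathbb P(Y=k)\propto\exp\{\phi(\operatorname{sign}(k)\gamma)+\psi_\gamma(k)\},\qquad k\in\{\pm1,\dots,\pm K\}.
$$
Equivalently, $Y=\varepsilon X_\gamma$ with independent sign and magnitude, where
$$
\mathbb P(\varepsilon=\pm1)=\frac{e^{\pm\phi(\gamma)}}{2\cosh\phi(\gamma)},\qquad \mathbb P(X_\gamma=k)\propto e^{\psi_\gamma(k)}\quad(k\in[K]).
$$

Let $\gamma_{ij}=\theta_i^\star-\theta_j^\star$, with the $\theta_i^\star$ distinct. For $i<j$ and $l\in[L]$, the outcome $y_{ij}^{(l)}$ has the above law with $\gamma=\gamma_{ij}$. It is observed when $a_{ij}^{(l)}=1$, where $a_{ij}^{(l)}\sim\mathrm{Bernoulli}(p)$ and $p\in(0,1]$. All these variables are independent. We set $y_{ji}^{(l)}=-y_{ij}^{(l)}$ and $a_{ji}^{(l)}=a_{ij}^{(l)}$.

### 2.2 Counting Algorithm

A tilde marks quantities computed from binarized data. The pairwise totals and the win counts are
$$
W_{ij}=\sum_{l=1}^La_{ij}^{(l)}y_{ij}^{(l)},\qquad \widetilde W_{ij}=\sum_{l=1}^La_{ij}^{(l)}\operatorname{sign}(y_{ij}^{(l)}),
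$$
$$
S_i=\sum_{j\ne i}\mathbb I(W_{ij}>0),\qquad \widetilde S_i=\sum_{j\ne i}\mathbb I(\widetilde W_{ij}>0).
$$
As in Xu et al. (2025), tied win counts are errors:
$$
\tau=\binom n2^{-1}\#\{(i,j):\theta_i^\star>\theta_j^\star,\ S_i\le S_j\},\qquad R=\frac{\mathbb E[\widetilde\tau\mid\boldsymbol\theta^\star]}{\mathbb E[\tau\mid\boldsymbol\theta^\star]}.
$$

For a single pair with difference $\gamma$, define the win and error probabilities
$$
F(\gamma)=\mathbb P_\gamma(W>0),\qquad u(\gamma)=|F(\gamma)-\mathbb I(\gamma>0)|,
$$
and define $\widetilde F,\widetilde u$ likewise. For $\gamma>0$ we have $u(\gamma)=\mathbb P_\gamma(W\le0)$ and $u(-\gamma)=\mathbb P_\gamma(W<0)\le u(\gamma)$.

A monotone coupling of the signs shows that $\widetilde F$ is nondecreasing. We call the model *monotone* if $F$ is also nondecreasing for every $L$. The same coupling shows that this holds when $\psi_\gamma$ does not depend on $\gamma$.

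## 3 Does Binarization Help When There Are Many Items?

In this section the preferences are deterministic, with $\theta_1^\star>\dots>\theta_n^\star$.

### 3.1 Two-item Ranking Problem

For $\gamma>0$ and $t=\phi(\gamma)$, the pairwise error exponents found by Xu et al. (2025) are
$$
\widetilde I(\gamma)=-\log\Big(1-p+\frac p{\cosh t}\Big),\qquad
I(\gamma)=-\log\Big(1-p+\frac{p\min_\lambda\mathbb E\cosh(t-\lambda X_\gamma)}{\cosh t}\Big).
$$
For a truncation level $B\ge1$, define
$$
q_\gamma=\frac p{p+(1-p)\cosh t},\qquad
\Delta_B(\gamma)=\log\Big(1-q_\gamma+q_\gamma\min_\lambda\mathbb E\cosh\big((t\wedge B)-\lambda X_\gamma\big)\Big).
$$
If $t\le B$, then $\Delta_B(\gamma)=\widetilde I(\gamma)-I(\gamma)$. We have $\cosh x\ge1+x^2/2$, $\min_\lambda\mathbb E(1-\lambda X)^2=1/(1+\mathrm{SNR}(X))$, and $\log(1+x)\ge2x/3$ on $[0,1/2]$. Together these give
$$
\Delta_1(\gamma)\ge\frac{q_\gamma\,(t^2\wedge1)}{3\,(1+\mathrm{SNR}(X_\gamma))}. \tag{2}
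$$

**Theorem 1.** *Let $\gamma>0$ and $t=\phi(\gamma)$. The following hold with constants depending only on $K$ and $B$.*

1. *If $t\le B$ and $Lpt^2\ge C$, then*
$$
u(\pm\gamma)\asymp\frac{e^{-LI(\gamma)}}{t\sqrt{Lp}},\qquad \widetilde u(\pm\gamma)\asymp\frac{e^{-L\widetilde I(\gamma)}}{t\sqrt{Lp}}.
$$
2. *For any $t$, if $L\Delta_B(\gamma)\ge C$, then $\widetilde u(\gamma)\le Ce^{-L\Delta_B(\gamma)}u(-\gamma)$.*

Part (1) is a uniform version of the estimate of Bahadur and Ranga Rao (1960) and is proved by their method. Part (2) also covers distant pairs, which are unavoidable when there are many separated items.

### 3.2 Multiple-Item Ranking Problem

Let $v_i=\sum_{j\ne i}u(\gamma_{ij})$ be the expected number of incorrect terms in $S_i$, and define $\widetilde v_i$ likewise.

**Theorem 2 (Error of the Counting Algorithm).** *The following hold with universal constants.*

1. *If $\widetilde u(\gamma_{ij})\le1/4$ for all $i\ne j$, then $\mathbb E\widetilde\tau\asymp n^{-2}\sum_ih(\widetilde v_i)$. In a monotone model the same statement holds without tildes.*
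2. *In any model, if $r\le1/4$ and $\widetilde u(\gamma_{ij})\le r\,u(\gamma_{ij})$ for all $i\neq j$, then $R\le C\min\{\sqrt r,\ r\sqrt n\}$.*

The function $h$ reflects two effects. Rare mistakes each cost about one inversion, whereas frequent mistakes matter only through the standard deviation of the win count. Theorems 1 and 2 together give the finite-sample form of (1).

**Theorem 3 (Bound for Every $n$).** *For $K\ge2$ and $B\ge1$ there is a constant $C=C(K,B)$ with the following property. For any $n\ge2$, $p$, $\phi$, $\psi$ and $\boldsymbol\theta^\star$, let $\Delta=\min_{i<j}\Delta_B(\gamma_{ij})$. If $L\Delta\ge C$, then*
$$
R\le C\min\big\{e^{-L\Delta/2},\ \sqrt n\,e^{-L\Delta}\big\}. \tag{3}
$$
*In particular, for a constant $C_K$ depending only on $K$, we have $R<1$ whenever*
$$
L\ge C_K\max_{i<j}\frac{1+\mathrm{SNR}(X_{\gamma_{ij}})}{q_{\gamma_{ij}}\,(\phi(\gamma_{ij})^2\wedge1)}. \tag{4}
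$$

For non-degenerate magnitudes, (2) shows that $\Delta>0$ when $B=1$, so Theorem 3 contains (1). Suppose further that the SNRs are bounded, that adjacent preferences differ by at least $w>0$, and that $p=1$ or $\phi$ is bounded. Then $\Delta$ is bounded away from zero, and $R\to0$ exponentially, uniformly over all $n$ and all such preference vectors.

The next theorem shows exactly how $n$ affects the exponent. For a nondecreasing exponent function $I$, write $I_\infty=\lim_{\gamma\to\infty}I(\gamma)$ and
$$
\mathcal E_\alpha(I)=\max\{z,z/2\},\qquad\text{where } z=\min\{I(w),\ I_\infty-\alpha\}.
$$

**Theorem 4 (Exact Exponent).** *Fix $p$, $\phi$, $w>0$ and a pattern function that does not depend on $\gamma$. Let $\theta_i^\star-\theta_{i+1}^\star=w$ for all $i$, and let $n=n_L\ge2$ satisfy $L^{-1}\log n\to\alpha\in[0,\infty)$. Then*
$$
\lim_{L\to\infty}-\frac1L\log R=\mathcal E_\alpha(\widetilde I)-\mathcal E_\alpha(I).
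$$

For a non-degenerate magnitude, three cases are worth noting.

**Case 1.** If $\alpha=0$, the exponent is the two-item value $\widetilde I(w)-I(w)$. This agrees with the simulations of Xu et al. (2025), where doubling $n$ had little effect on $R$.

**Case 2.** If $\phi$ is bounded and $\alpha>\widetilde I_\infty$, the exponent is $(\widetilde I_\infty-I_\infty)/2$. For $B\ge\sup\phi$, the gap $\Delta$ tends to $\widetilde I_\infty-I_\infty$ as $w\to\infty$, uniformly in $n$. Hence the factor $1/2$ in (3) cannot be increased.

**Case 3.** If $\phi$ is unbounded and $p<1$, then $I_\infty=\widetilde I_\infty=-\log(1-p)$. The exponent is positive exactly when $\alpha<-\log(1-p)-I(w)$. Beyond this point, pairs that are never observed determine the error exponent of both methods.

## 4 Signal-to-Noise Ratio Analysis without Separation

When many items lie in a bounded range, their gaps are small and the threshold (4) grows with $n$. We now show that binarization still wins at a sample size independent of $n$. Fix $p$ and assume the following.

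- **(A1)** The derivative $\phi'(0)$ exists and lies in $(0,\infty)$.
- **(A2)** Every $X_\gamma$ is non-degenerate, and its law is continuous in $\gamma$ at $\gamma=0$.
- **(A3)** The $\theta_i^\star$ are i.i.d. from a density $f$ that is a finite mixture of bounded unimodal densities.

Conditions (A1) and (A2) hold for the link and pattern functions in the simulations of Xu et al. (2025). Condition (A3) allows uniform, Gaussian and Cauchy densities and their mixtures. Put
$$
\rho=\frac{\mathrm{SNR}(X_0)}{1+\mathrm{SNR}(X_0)}\in(0,1),\qquad \overline R=\frac{\mathbb E\widetilde\tau}{\mathbb E\tau},
$$
where both expectations now include $\boldsymbol\theta^\star$.

To describe the limit, let $\beta(x)=\mathbb E(\sqrt2\,G-x)_+$ with $G$ standard normal. For $\nu,x\ge0$, take independent variables
$$
U\sim\mathrm{Poisson}(\nu(\beta(x)+x)),\qquad V\sim\mathrm{Poisson}(\nu\beta(x)),
$$
and an independent sign $\varepsilon$ with $\mathbb P(\varepsilon=1)=\Phi(x)$. Define
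$$
Q_\nu(x)=\mathbb P(\varepsilon+U-V\le0),\qquad J(\nu)=\nu\int_0^\infty Q_\nu(x)\,dx,
$$
$$
\mathcal R(0)=\rho^{1/2},\qquad
\mathcal R(\nu)=\frac{\int f(t)J(\nu f(t))\,dt}{\int f(t)J(\nu f(t)/\sqrt\rho)\,dt}\quad(0<\nu<\infty),\qquad
\mathcal R(\infty)=\rho^{1/4}.
$$

**Theorem 5 (One Threshold for All $n$).** *Assume (A1)–(A3).*

1. *We have*
$$
\limsup_{L\to\infty}\ \sup_{n\ge2}\overline R<1\qquad\text{and}\qquad\lim_{L\to\infty}\ \sup_{n\ge2}\mathbb P(R\ge1)=0.
$$
2. *Let $L\to\infty$ and $n/(\phi'(0)\sqrt{Lp})\to\nu\in[0,\infty]$. Then $\limsup\overline R\le\mathcal R(\nu)<1$. If $\nu<\infty$ or the model is monotone, then $\overline R\to\mathcal R(\nu)$.*
3. *If in addition $n^4/L\to\infty$, both assertions of part (2) hold in probability for $R$ and for the realized ratio $\widetilde\tau/\tau$.*

Part (1) gives an $L_1$ such that $\mathbb E\widetilde\tau<\mathbb E\tau$ for all $L\ge L_1$ and all $n\ge2$. Part (3) shows that, for $n\gg L^{1/4}$, binarization gives the better ranking on the observed data set with probability tending to one. The positive limit at $\nu=0$ is consistent with (1), because the averaged errors come mainly from pairs at distance of order $L^{-1/2}$.

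Theorem 5 also limits the size of the gain. Xu et al. (2025, Theorem 7) show that $\mathrm{SNR}(X_0)\ge4K/(K-1)^2$, which means $\rho\ge4K/(K+1)^2$. For example, in a monotone model with $K=5$ and $n\gg\sqrt L$, binarization asymptotically removes a positive fraction of the error, but less than 14%.

## 5 Summary

The advantage of binarization for the counting algorithm extends to arbitrarily many items. For separated items it is exponential, with a bound that is free of $n$ and has an optimal exponent. For randomly placed items it holds beyond one threshold for all $n$, and its limiting size is governed by the SNR at $\gamma=0$. We have not optimized the constants in Theorem 3, and the threshold in Theorem 5 is not explicit. Like (1), these results compare two versions of the counting algorithm and do not assert optimality among all ranking methods.

## References

Afsharrad, A., Zhou, R., Viano, L., Lall, S., and Ghavamzadeh, M. (2026). Beyond binary preferences: A principled framework for reward modeling with ordinal feedback. arXiv:2603.02232.

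Agresti, A. (1992). Analysis of ordinal paired comparison data. *J. R. Stat. Soc. C*, 41:287–297.

Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.*, 31:1015–1027.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. *Biometrika*, 39:324–345.

Chatterjee, S. and Mukherjee, S. (2019). Estimation in tournaments and graphs under monotonicity constraints. *IEEE Trans. Inform. Theory*, 65. arXiv:1603.04556.

Chen, P., Gao, C., and Zhang, A. Y. (2022). Optimal full ranking from pairwise comparisons. *Ann. Statist.*, 50:1775–1805.

Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B*, 39:262–268.

Kunisky, D., Spielman, D. A., and Yu, X. (2024). Inference of rankings planted in random tournaments. arXiv:2407.16597.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., editors (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

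Shah, N. B. and Wainwright, M. J. (2018). Simple, robust and optimal ranking from pairwise comparisons. *J. Mach. Learn. Res.*, 18(199):1–38.

Shan, L., Sun, A., and Wang, J. (2026). Two is better than one: Optimizing binary rating scales for online platforms. arXiv:2611.23626.

Skellam, J. G. (1946). The frequency distribution of the difference between two Poisson variates belonging to different populations. *J. R. Stat. Soc.*, 109:296.

Xu, S., Zhang, J., and Wang, J. (2025). When less is more: Binary feedback can outperform ordinal comparisons in ranking recovery. arXiv:2507.01613.

# Supplementary Materials

We use the Berry–Esseen theorem in the following form. If independent centered variables are bounded by $b$ in absolute value and their sum has variance $s^2$, then the distribution function of the sum is within $b/s$ of that of $\mathcal N(0,s^2)$. Lemmas A1 and A2 are stated and proved in Section A.3.

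## A.1 Additional Discussions

The following example shows that no threshold for $L$ works for all instances at once.

**Proposition A1.** *Let $\phi(\gamma)=\gamma/2$, $p=1$, $K=3$, and let $L\ge3$ be odd. There is $c_L>0$ such that, for every even $n\ge4$, some preference vector and some pattern function with universally bounded SNR give $R\ge c_L\sqrt n$.*

**Proof.** Let $X_\gamma=3$ with probability $z_\gamma\in[1/4,3/4]$, and $X_\gamma=1$ otherwise. Then $W$ is odd, so $F(-\gamma)=1-F(\gamma)$. For $\gamma>0$, symmetry gives
$$
\widetilde F(\gamma)-F(\gamma)=\sum_{k>0}\mathbb P(W<0\mid\widetilde W=k)\big\{\mathbb P(\widetilde W=k)-\mathbb P(\widetilde W=-k)\big\}.
$$
This is a polynomial in $z_\gamma$ that vanishes at $0$ and is positive on $(0,1)$. Each conditional probability is at most $1/2$, and the one with $k=L$ is zero, so $F(\gamma)>1/2$. Thus, as $z_1$ ranges over $[1/4,3/4]$, the value $F(1)$ covers an interval $[A-b,A+b]$ with $b>0$ and $A-b>1/2$.

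Let $n=2m$, $\theta_i^\star=1-i\epsilon$ and $\theta_{m+i}^\star=-i\epsilon$ for $i\in[m]$. For integers $|d|<m$, let $z_{\pm(1+d\epsilon)}$ be a value that would give $F(1)=A+bd/m$. Let $z_\gamma=1/2$ elsewhere. Both expected errors are continuous in the win probabilities, so it suffices to consider the limit $\epsilon\downarrow0$.

In this limit, pairs inside either group of $m$ items are decided by fair coins. For binarized data the items of each group are exchangeable, so $\mathbb E\widetilde\tau\ge1/6$. For ordinal data, $\mathbb ES_i-\mathbb ES_{i+1}$ equals $b$ inside each group and is at least $2(A-b)-1$ for $i=m$. Hence $\mathbb ES_i-\mathbb ES_j\ge c_L(j-i)$ for $i<j$. Hoeffding's inequality gives $\mathbb P(S_i\le S_j)\le e^{-c_L(j-i)^2/n}$, and so $\mathbb E\tau\le C_Ln^{-1/2}$. ∎

## A.2 Proof of Theorems

### Proof of Theorem 1

**Step 1. Part (1).** The function
$$
M(\lambda)=\mathbb Ee^{-\lambda ay}=1-p+\frac{p\,\mathbb E\cosh(t-\lambda X_\gamma)}{\cosh t}
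$$
is convex and is minimized at some $\lambda\in[t/K,t]$. Its minimum is $M=e^{-I(\gamma)}\in[1/\cosh B,1]$.

Define $\mathbb P_*$ by $d\mathbb P_*/d\mathbb P=e^{-\lambda W}/M^L$. Under $\mathbb P_*$, the summands of $W$ are i.i.d., centered and bounded by $K$. Each is nonzero with probability $p\,\mathbb E\cosh(t-\lambda X_\gamma)/(M\cosh t)\asymp p$. Hence $s^2=\mathrm{Var}_*(W)\asymp Lp$.

Put $d=20KB/\lambda\ge20K$. Then $d/s\asymp1/(t\sqrt{Lp})$, so $d\le s$ when $C$ is large. By Berry–Esseen, every interval of length $d$ has $\mathbb P_*$-probability at most $d/s$, and
$$
\mathbb P_*(-d\le W<0)\ge0.24\,d/s-2K/s\ge0.14\,d/s.
$$
Since $\mathbb P(E)=M^L\,\mathbb E_*[e^{\lambda W};E]$ for every event $E$, we obtain
$$
0.14\,e^{-20KB}\,\frac ds\le\frac{u(-\gamma)}{M^L}\le\frac{u(\gamma)}{M^L}\le\frac ds\sum_{k\ge0}e^{-20KBk}.
$$
The binarized case is the case $X_\gamma\equiv1$.

**Step 2. Part (2) for $t\le B$.** Taking $\lambda=0$ in the definition of $\Delta_B$ gives $\Delta_B\le p(\cosh t-1)\le Cpt^2$. So part (1) applies when $L\Delta_B$ is large, and it yields $\widetilde u(\gamma)\le C_1e^{-L\Delta_B}u(-\gamma)$.

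**Step 3. Part (2) for $t>B$.** Write $q=q_\gamma$. A sequence of observed signs with $N$ nonzero entries and sum $\widetilde W$ has probability
$$
(1-p)^{L-N}\Big(\frac p{2\cosh t}\Big)^Ne^{t\widetilde W}=e^{-L\widetilde I(\gamma)}(1-q)^{L-N}(q/2)^Ne^{t\widetilde W}.
$$
Let $\mathbb E_q$ refer to fair signs, observation probability $q$, and magnitudes distributed as $X_\gamma$. Then
$$
\frac{u(-\gamma)}{\widetilde u(\gamma)}\ge\frac{\mathbb P(W<0<\widetilde W)}{\mathbb P(\widetilde W\le0)}=\frac{\mathbb E_q[e^{t\widetilde W};\,W<0<\widetilde W]}{\mathbb E_q[e^{t\widetilde W};\,\widetilde W\le0]}.
$$
For fixed $q$ the last ratio is nondecreasing in $t$, so it is at least its value at $t=B$.

Choose $p'\in(0,1]$ so that the parameters $(B,p')$ give the same $q$. In that model the exponents differ by exactly $\Delta_B(\gamma)$. Apply Step 2 to it and use $\mathbb P(W<0<\widetilde W)\ge\mathbb P(W<0)-\mathbb P(\widetilde W\le0)$. The ratio is then at least $e^{L\Delta_B}/C_1-1$, which exceeds $e^{L\Delta_B}/(2C_1)$ when $L\Delta_B$ is large. ∎

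### Proof of Theorem 2

Since $\widetilde F$ is nondecreasing, both parts of Lemma A1 apply to $Z_{ij}=\mathbb I(\widetilde W_{ij}>0)$, with $\omega_{ij}=\widetilde u(\gamma_{ij})$. The same holds without tildes in a monotone model. This proves part (1).

In part (2) we have $\widetilde u(\gamma_{ij})\le1/4$, so $\mathbb E\widetilde\tau\le Cn^{-2}\sum_ih(\widetilde v_i)$. Given observed signs with $\widetilde W>0$, the total $W$ is a symmetric variable plus a positive one. Hence $F\ge\widetilde F/2$, and $u(\gamma_{ij})\le5/8$ for all $i\ne j$.

Apply Lemma A1(2) to $Z_{ij}=\mathbb I(W_{ij}>0)$ with $\omega_{ij}=\widetilde u(\gamma_{ij})/r$. This gives $\mathbb E\tau\ge cn^{-2}\sum_ih(\omega_i)$, where $\omega_i=\widetilde v_i/r\le n$. Finally, $h(r\omega)\le\min\{\sqrt r,r\sqrt n\}\,h(\omega)$ for $0\le\omega\le n$. ∎

### Proof of Theorem 3

Let $\gamma=\gamma_{ij}>0$ and $r=Ce^{-L\Delta}$. Theorem 1(2) gives
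$$
\widetilde u(-\gamma)\le\widetilde u(\gamma)\le r\,u(-\gamma)\le r\,u(\gamma).
$$
When $L\Delta$ is large we have $r\le1/4$, and (3) follows from Theorem 2(2). For (4), take $B=1$ and use (2). ∎

### Proof of Theorem 4

By Theorem 1, $L^{-1}\log u(\gamma)\to-I(\gamma)$ for each $\gamma>0$. The model is monotone, so $I$ is nondecreasing and $u(\gamma_{ij})\le u(w)\le1/4$ for large $L$. Let $z=\min\{I(w),I_\infty-\alpha\}$.

For each fixed integer $D\ge1$ we have $v_i\le2Du(w)+nu(Dw)$. Letting $L\to\infty$ and then $D\to\infty$ gives $\max_iv_i\le e^{-Lz+o(L)}$.

For $i\le n/2$ we have $v_i\ge\max\{u(w),nu_\infty/2\}$, where $u_\infty=\lim_{\gamma\to\infty}u(\gamma)$. We claim that $L^{-1}\log u_\infty\to-I_\infty$. If $\phi$ is bounded, this is Theorem 1 at $t=\sup\phi$, together with continuity of the exponent in $t$. If $\phi$ is unbounded, then $u_\infty=(1-p)^L$. In that case $I_\infty=-\log(1-p)$, because
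$$
\min_\lambda\mathbb E\cosh(t-\lambda X)\le\cosh(t-t/K)=o(\cosh t).
$$

Thus $v_i=e^{-Lz+o(L)}$ uniformly over $i\le n/2$. Theorem 2(1) now gives $n\,\mathbb E\tau=e^{-L\mathcal E_\alpha(I)+o(L)}$. The same argument applies to $\widetilde\tau$. ∎

### Proof of Theorem 5

Constants may depend on $p,\phi,\psi,K,f$. Put $\widetilde\sigma=1/(\phi'(0)\sqrt{Lp})$ and $\sigma=\widetilde\sigma/\sqrt\rho$. The central limit theorem and (A1)–(A2) give
$$
F(\sigma x_L)\to\Phi(x)\quad\text{whenever }x_L\to x. \tag{5}
$$
For $\gamma>0$, each summand of $W$ has mean at least $p\tanh\phi(\gamma)\ge c(\gamma\wedge1)$. By Hoeffding's inequality,
$$
u(\gamma)\le\exp\{-c(\gamma^2\wedge1)/\sigma^2\}\quad\text{for all }\gamma. \tag{6}
$$
Both facts also hold with tildes.

Steps 1–3 treat the two methods together, written without tildes, along a sequence with $n\sigma\to\nu\in[0,\infty]$. Let $\eta=\sigma$ if $\nu<\infty$, and $\eta=\sqrt{\sigma/n}$ if $\nu=\infty$.

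Let $H$ be the distribution function of $f$. For $t\in\mathbb R$ and $z>0$, put $s=H^{-1}(H(t)+\eta z)$ and
$$
\Pi_L(t,z)=\mathbb P(S_1\le S_2\mid\theta_1^\star=s,\ \theta_2^\star=t),
$$
with $\Pi_L=0$ if $H(t)+\eta z\ge1$. Since $H(\theta_1^\star)$ is uniform,
$$
\frac{\mathbb E\tau}{2\eta}=\int f(t)\int_0^\infty\Pi_L(t,z)\,dz\,dt. \tag{7}
$$

**Step 1. Local limit.** Write $Z_{ij}=\mathbb I(W_{ij}>0)$ and $\zeta_k=Z_{1k}-Z_{2k}$. Then
$$
S_1-S_2=(Z_{12}-Z_{21})+\sum_{k\ge3}\zeta_k.
$$
Given $\theta_1^\star=s$ and $\theta_2^\star=t$, these terms are independent. Each $\zeta_k$ equals $\pm1$ with probability $\alpha_\pm$, where
$$
\alpha_-=\int F(t-r)\{1-F(s-r)\}f(r)\,dr,
$$
$$
\alpha_+-\alpha_-=\eta z+\int\{F(\gamma)-\mathbb I(\gamma>0)\}\{f(s-\gamma)-f(t-\gamma)\}\,d\gamma. \tag{8}
$$

By (A3), $f$ has bounded variation. Call $t$ regular if $f$ is continuous and positive at $t$. Regular points carry all the mass of $f$. At such a point, $(s-t)/\eta\to x:=z/f(t)$.

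For $\delta>0$, the integral in (8) is at most
$$
(s-t)\Big\{\mathrm{TV}(f;[t-\delta,s+\delta])+\mathrm{TV}(f;\mathbb R)\sup_{|\gamma|>\delta}u(\gamma)\Big\}
$$
in absolute value, where TV denotes total variation. Letting $L\to\infty$ and then $\delta\to0$ shows that $\alpha_+-\alpha_-\sim\eta z$.

In $\alpha_-$, substitute $r=t-\sigma y$. Use (5) for bounded $y$, use (6) for the tails, and note that $\int\Phi(y)\Phi(-y-x)\,dy=\beta(x)$. This gives $\alpha_-/\sigma\to f(t)\beta(x)$ if $\nu<\infty$. If $\nu=\infty$, then $(s-t)/\sigma\to0$ and the limit is $f(t)\beta(0)$.

If $\nu<\infty$, the numbers of $\zeta_k$ equal to $1$ and to $-1$ converge to independent Poisson variables. If $\nu=\infty$, their sum $\sum_k\zeta_k$ is asymptotically normal, with mean $\sim z\sqrt{n\sigma}$ and variance $\sim2n\sigma f(t)\beta(0)$. Therefore
$$
\Pi_L(t,z)\to\Pi(t,z):=\begin{cases}Q_{\nu f(t)}(z/f(t)),&\nu<\infty,\\ \Phi\big(-z/\sqrt{2\beta(0)f(t)}\big),&\nu=\infty.\end{cases}
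$$
Using $\beta(0)=\pi^{-1/2}$, we find
$$
\Lambda:=\int f(t)\int_0^\infty\Pi(t,z)\,dz\,dt=\begin{cases}(2\pi)^{-1/2}\int f^2,&\nu=0,\\ \nu^{-1}\int fJ(\nu f),&0<\nu<\infty,\\ \pi^{-3/4}\int f^{3/2},&\nu=\infty.\end{cases} \tag{9}
$$

**Step 2. An integrable bound.** We claim that if $\nu<\infty$ or $F$ is nondecreasing, then for large $L$,
$$
\Pi_L(t,z)\le Ce^{-cz}\quad\text{for all }t,z. \tag{10}
$$
We may assume $\eta z\le1$. Since $f$ is bounded, $s-t\ge c\eta z$. Bound $F(t-r)\{1-F(s-r)\}$ by $u(t-r)$ when $r\ge(s+t)/2$, and by $u(s-r)$ otherwise. By (6),
$$
\alpha_-\le C\int_{|\gamma|\ge(s-t)/2}e^{-c\gamma^2/\sigma^2}d\gamma+e^{-c/\sigma^2}\le C\sigma. \tag{11}
$$

Suppose $\nu<\infty$. Then $z\le1/\sigma$, and the middle expression in (11) is at most $C\sigma e^{-cz^2}$. If $Z_{12}=1$ and no $\zeta_k$ equals $-1$, then $S_1>S_2$. Hence $\Pi_L\le u(s-t)+n\alpha_-\le Ce^{-cz^2}$.

Suppose $\nu=\infty$ and $F$ is nondecreasing. With $dF$ its Stieltjes measure,
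$$
\alpha_+-\alpha_-=\int_t^s(f*dF)(r)\,dr.
$$
A unimodal component $f_0$ of $f$ is bounded below by a positive constant on some interval $[r_0-\delta,r_0+\delta]$. By unimodality and boundedness, $f_0\ge cf_0(r)$ on $[r,r+\delta]$ if $r\le r_0$, and on $[r-\delta,r]$ if $r\ge r_0$. By (5) and (6), $dF$ gives mass at least $1/3$ to each of $[-\delta,0]$ and $[0,\delta]$ for large $L$. Hence $f*dF\ge cf$.

It follows that $\sum_k\zeta_k$ has mean $\mu\ge cz\sqrt{n\sigma}$. By (11), its variance is at most $\mu+Cn\sigma$. For $z\ge1$ and large $L$ we have $\mu\ge2$, and Bernstein's inequality gives
$$
\Pi_L\le\mathbb P\Big(\sum_k\zeta_k\le\mu/2\Big)\le\exp\Big(-\frac{c\mu^2}{\mu+n\sigma}\Big)\le e^{-cz}.
$$
This proves (10).

By (7) and dominated convergence, $\mathbb E\tau/(2\eta)\to\Lambda$ whenever (10) holds. In every case, Fatou's lemma gives $\liminf\mathbb E\tau/(2\eta)\ge\Lambda$.

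**Step 3. Concentration.** Suppose $n^2\sigma\to\infty$, so that $n\to\infty$ and $n^2\eta\to\infty$. For fixed $A>0$, put
$$
\tau_A=\binom n2^{-1}\sum_{i\ne j}\mathbb I\big\{0<H(\theta_i^\star)-H(\theta_j^\star)\le A\eta,\ S_i\le S_j\big\}.
$$
Let $\Lambda_A$ be the integral in (9) restricted to $z\le A$. Bounded convergence gives $\mathbb E\tau_A/(2\eta)\to\Lambda_A$.

In $\mathbb E\tau_A^2$, identical pairs contribute $O(\eta/n^2)$ and pairs sharing one index contribute $O(\eta^2/n)$. Both are $o(\eta^2)$.

For the disjoint pairs $(1,2)$ and $(3,4)$, condition on their positions $(s,t)$ and $(s',t')$, parametrized as above with $t\ne t'$ regular. With probability tending to one, all four comparisons between the two pairs are decided correctly. They then cancel in $S_1-S_2$ and in $S_3-S_4$.

Put $\zeta_k'=Z_{3k}-Z_{4k}$. The vectors $(\zeta_k,\zeta_k')$, $k\ge5$, are i.i.d. Each $\theta_k^\star$ is at distance at least $|t-t'|/3$ from one of the two pairs, so (6) gives $\mathbb P(\zeta_k\zeta_k'\ne0)=o(\sigma)$. The bivariate Poisson or central limit theorem therefore gives two independent limits of the form in Step 1. The probability that both pairs are inverted tends to $\Pi(t,z)\Pi(t',z')$.

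Bounded convergence now gives $\mathbb E\tau_A^2/(2\eta)^2\to\Lambda_A^2$, so $\tau_A/(2\eta)\to\Lambda_A$ in $L^2$. We have $\tau\ge\tau_A$, and (10) implies $\mathbb E(\tau-\tau_A)\le C\eta e^{-cA}$. Letting $A\to\infty$ gives
$$
\mathbb E\Big(\Lambda-\frac\tau{2\eta}\Big)_+\to0\ \text{ always},\qquad \mathbb E\Big|\Lambda-\frac\tau{2\eta}\Big|\to0\ \text{ under (10)}. \tag{12}
$$
By Jensen's inequality, (12) also holds with $\mathbb E[\tau\mid\boldsymbol\theta^\star]$ in place of $\tau$.

**Step 4. Parts (2) and (3).** Now let $n\widetilde\sigma\to\nu$, so that $n\sigma\to\nu/\sqrt\rho$. By (9), the ratio of $\eta\Lambda$ for binarized data to $\eta\Lambda$ for ordinal data equals $\mathcal R(\nu)$. This is less than one, because $\rho<1$ and $J$ is strictly increasing (Lemma A2).

The bound (10) always holds for binarized data. It holds for ordinal data if $\nu<\infty$ or the model is monotone. Part (2) follows from Step 2, and part (3) from (12).

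**Step 5. Few items.** We show that $\mathbb P(R\ge1)\to0$ if $n\to\infty$ while $n^2\sigma$ stays bounded. Let $g$ be the smallest distance between two preferences, and fix $\epsilon>0$. With probability at least $1-C\epsilon-o(1)$:

- $g\ge\epsilon\sigma$, by a union bound over pairs;
- no three preferences lie in an interval of length $2n^{-8/5}$, by a union bound over triples;
- $g\le n^{-9/5}$, by the birthday bound for order $n$ points in the $O(n^{9/5})$ cells of a fixed interval.

Fix such a $\boldsymbol\theta^\star$, and call a pair close if its distance is at most $n^{-8/5}$. Close pairs are disjoint, and each is adjacent in the true order. If every other pair is decided correctly, the inversions are exactly the close pairs whose better item fails to win. By (6),
$$
\binom n2\mathbb E[\tau\mid\boldsymbol\theta^\star]=\sum_{\text{close pairs}}u(|\gamma_{ij}|)+O\big(n^4e^{-cn^{-16/5}/\sigma^2}\big),
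$$
and likewise with tildes.

Theorem 1(1), the bound $I(\gamma)\le\phi(\gamma)^2/2$, and (5) give $u(g)\ge e^{-C(1+g^2/\sigma^2)}$. Since $g^2\le n^{-18/5}$ and $n^{-16/5}/\sigma^2\ge cn^{4/5}$, both remainders are $o(u(g))$.

Consider any sequence $\gamma\in[\epsilon\sigma,n^{-8/5}]$. If $\gamma/\sigma\to x<\infty$, then $\widetilde u(\gamma)/u(\gamma)\to\Phi(-x/\sqrt\rho)/\Phi(-x)<1$ by (5). If $\gamma/\sigma\to\infty$, the ratio tends to zero by (2) and Theorem 1(2). So the supremum of $\widetilde u/u$ over this range has limit superior less than one. Hence $R<1$ on the above event for large $L$. Now let $\epsilon\to0$.

**Step 6. Part (1).** Every sequence of pairs $(n,L)$ with $L\to\infty$ has a subsequence along which $n\widetilde\sigma$ converges in $[0,\infty]$. Apply part (2) to a sequence attaining $\limsup_L\sup_n\overline R$. This proves the first assertion.

For the second, pass to a further subsequence along which $n^2\sigma\to\infty$, or $n\to\infty$ with $n^2\sigma$ bounded, or $n$ is constant. Then $\mathbb P(R\ge1)\to0$ by part (3), Step 5, or Theorem 3, respectively. ∎

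## A.3 Proof of Lemmas

**Lemma A1.** *Let $(Z_{ij},Z_{ji})$, $1\le i<j\le n$, be independent pairs of $\{0,1\}$-valued variables. Put*
$$
S_i=\sum_{j\ne i}Z_{ij},\qquad N=\#\{i<j:S_i\le S_j\},
$$
$$
\xi_{ij}=|Z_{ij}-\mathbb I(i<j)|,\qquad u_{ij}=\mathbb E\xi_{ij},\qquad v_i=\sum_{j\ne i}u_{ij}.
$$

1. *Suppose all $u_{ij}\le1/4$, and $\mathbb EZ_{ik}\ge\mathbb EZ_{jk}$ whenever $i<j$ and $k\notin\{i,j\}$. Then $\mathbb EN\le16\sum_ih(v_i)$.*
2. *Suppose $0\le\omega_{ij}\le u_{ij}\le3/4$ for all $i\ne j$, and $\omega_{ij}\le\omega_{kj}$ whenever $k$ lies strictly between $i$ and $j$. Then $\mathbb EN\ge c\sum_ih(\omega_i)$, where $\omega_i=\sum_{j\ne i}\omega_{ij}$ and $c$ is universal.*

The upper bound charges inversions to displacements, as in Diaconis and Graham (1977). The lower bound must allow the expected win counts to be out of order, and it uses a covering argument of Vitali type.

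**Proof of Lemma A1.** Put
$$
x_i=n-S_i=i+\sum_{j>i}\xi_{ij}-\sum_{j<i}\xi_{ij}\in[n],\qquad m_i=\mathbb Ex_i.
$$
Then $|m_i-i|\le v_i$, and a pair $i<j$ is inverted exactly when $x_i\ge x_j$.

**Step 1. Upper bound.** For $i<j$,
$$
m_j-m_i=\mathbb E(Z_{ij}-Z_{ji})+\sum_{k\ne i,j}\mathbb E(Z_{ik}-Z_{jk})\ge\frac{j-i}2.
$$
Indeed, all terms are nonnegative, and the first term and those with $i<k<j$ are at least $1/2$. So an inverted pair has an endpoint $k$ with $|x_k-m_k|\ge(j-i)/4$. Hence $N\le8\sum_k|x_k-m_k|$. Part (1) follows from $\mathbb E|x_k-m_k|\le\min\{2v_k,\sqrt{v_k}\}$.

We turn to part (2). Let $\ell_0$ be a sufficiently large universal integer.

**Step 2. Noisy pairs.** Suppose $\ell\ge\ell_0$, $i<j$, $\max(v_i,v_j)\ge\ell$ and $m_j-m_i\le\sqrt\ell$. The difference $x_i-x_j$ is a sum of independent terms, each within $2$ of its mean. Its variance is at least $(\ell-1)/4$. By Berry–Esseen,
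$$
\mathbb P(x_i\ge x_j)\ge\Phi(-3)-C/\sqrt\ell\ge c. \tag{13}
$$

**Step 3. Heavy intervals.** Call an interval $A\subset[n]$ of size $\ell$ *heavy* if $\ell\ge\ell_0$ and the set $A'=\{k\in A:v_k\ge\ell\}$ has at least $\ell/2$ elements. The *neighbors* of $A$ are the two integer intervals of size $2\ell$ immediately to its left and right. Call a heavy interval *terminal* if neither neighbor is a heavy subinterval of $[n]$.

Let $A=\{a+1,\dots,a+\ell\}$ be terminal. We claim that the expected number of inverted pairs with an endpoint in $A$ is at least $c\ell^{3/2}$. One of the following cases holds.

- At least $\ell/4$ elements $k\in A'$ have $m_k\in[a-4\ell,a+5\ell]$. Divide this range into at most $10\sqrt\ell$ pieces of length at most $\sqrt\ell$. By Cauchy–Schwarz, at least $c\ell^{3/2}$ pairs of these elements have their means in the same piece. Each such pair satisfies (13).
- At least $\ell/8$ elements $k\in A'$ have $m_k>a+5\ell$. Since $m_k\le n$, the right neighbor lies in $[n]$. It is not heavy, so at least $\ell$ of its elements $j$ have $v_j<2\ell$, and these satisfy $m_j\le a+5\ell<m_k$. Thus at least $\ell^2/8$ pairs $(k,j)$ satisfy (13).
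- At least $\ell/8$ elements $k\in A'$ have $m_k<a-4\ell$. The same argument applies to the left neighbor.

This proves the claim.

**Step 4. Covering.** Start from a heavy interval $A$ and move to a heavy neighbor for as long as one exists. The size doubles at each move. We end at a terminal interval $A^*$ with $|A^*|\ge|A|$, and every point of $A$ is within distance $|A^*|$ of $A^*$.

Select a maximal family $\mathcal D$ of disjoint terminal intervals greedily, in decreasing order of size. Every terminal interval meets a member of $\mathcal D$ that is at least as large. So for every heavy $A$ there is $D\in\mathcal D$ with $|D|\ge|A|$ such that all of $A$ is within distance $2|D|$ of $D$.

Let $\ell_i$ be the largest size of a heavy interval containing $i$, with $\ell_i=0$ if there is none. A pair meets at most two members of $\mathcal D$, so Step 3 gives
$$
\sum_i\sqrt{\ell_i}\le5\sum_{D\in\mathcal D}|D|^{3/2}\le C\,\mathbb EN. \tag{14}
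$$

**Step 5. Items in no heavy interval.** Set $x_0=0$ and $x_{n+1}=n+1$, and suppose $\ell_i=0$. The interval of size $\ell_0$ ending at $i$ either leaves $[n]$ or is not heavy. So there is $a$ with $i-\ell_0<a<i$ such that $a=0$ or $v_a<\ell_0$. Likewise there is $b$ with $i<b<i+\ell_0$ such that $b=n+1$ or $v_b<\ell_0$.

Let $E$ be the event that $\xi_{aj}=0$ for all $j<a$ and $\xi_{bj}=0$ for all $j>b$. It is independent of $x_i$. Since $1-u\ge e^{-2u}$ on $[0,3/4]$, we have $\mathbb P(E)\ge e^{-4\ell_0}$.

On $E$ we have $x_a\ge a$ and $x_b\le b$. If also $x_i\ne i$, the integers $x_a,\dots,x_b$ cannot be strictly increasing. So $x_k\ge x_{k+1}$ for some $a\le k<b$, and necessarily $1\le k<n$.

Put $T=x_i-i$. It is a signed sum of independent Bernoulli variables, so $\mathbb ET^2\ge v_i/4$ and $\mathbb ET^4\le C\{\mathbb ET^2+(\mathbb ET^2)^2\}$. Therefore
$$
\mathbb P(T\ne0)\ge\frac{(\mathbb ET^2)^2}{\mathbb ET^4}\ge c\,(v_i\wedge1),
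$$
the case $v_i=0$ being trivial. Each adjacent pair $(k,k+1)$ is used by at most $2\ell_0$ items $i$. Summing over the items with $\ell_i=0$ and adding (14) gives
$$
\sum_i\big\{(v_i\wedge1)+\sqrt{\ell_i}\big\}\le C\,\mathbb EN. \tag{15}
$$

**Step 6. Conclusion.** If $\omega_i<4\ell_0$, then $h(\omega_i)\le C(v_i\wedge1)$. Otherwise let $\ell=\lfloor\omega_i/4\rfloor\ge\ell_0$. By symmetry we may assume $\sum_{j>i}\omega_{ij}\ge2\ell$, which implies $n-i\ge2\ell$. For $i\le k<i+\ell$,
$$
v_k\ge\sum_{j>k}\omega_{kj}\ge\sum_{j>k}\omega_{ij}\ge\ell.
$$
So $\{i,\dots,i+\ell-1\}$ is heavy, and $h(\omega_i)\le C\sqrt{\ell_i}$. Part (2) now follows from (15). ∎

**Lemma A2.** *The function $J$ is finite and strictly increasing on $(0,\infty)$.*

**Proof of Lemma A2.** Finiteness follows from $Q_\nu(x)\le\Phi(-x)+\nu\beta(x)$. Write
$$
a=\nu(\beta(x)+x),\qquad b=\nu\beta(x),\qquad \mu=a-b=\nu x,
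$$
$$
P_m=\mathbb P(U-V=m),\qquad \delta_m=P_m-P_{m-1}.
$$
The Poisson distribution gives
$$
\partial_a\mathbb P(U-V\le m)=-P_m,\quad \partial_b\mathbb P(U-V\le m)=P_{m+1},\quad mP_m=aP_{m-1}-bP_{m+1}. \tag{16}
$$

**Step 1. Inequalities for $P_m$.** Let $y=\sqrt{a/b}\ge1$ and $\iota_m=e^{-a-b}\,\mathsf I_m(2\sqrt{ab})$, where $\mathsf I_m$ is the modified Bessel function. Then $P_m=y^m\iota_{|m|}$ (Skellam, 1946). We use two formulas from Olver et al. (2010, 10.32.3 and 10.31.3):
$$
\mathsf I_m(z)=\frac1\pi\int_0^\pi e^{z\cos s}\cos(ms)\,ds,\qquad
\mathsf I_j(z)\mathsf I_m(z)=\sum_{k\ge0}\frac{(2k+j+m)!\,(z/2)^{2k+j+m}}{k!\,(k+j)!\,(k+m)!\,(k+j+m)!}.
$$
The first gives $\iota_0\ge\iota_1$, and hence $\delta_0\ge0$. It also gives $3\iota_0-4\iota_1+\iota_2\ge0$, because $3-4\cos s+\cos2s=2(1-\cos s)^2$. Comparing coefficients in the second gives $2\iota_0\iota_2\ge\iota_1^2$.

Now
$$
3\delta_0+\delta_2=3\iota_0-(3/y+y)\iota_1+y^2\iota_2.
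$$
For $y\ge3$ this is at least $2\iota_0+y^2\iota_2-y\iota_1\ge y\iota_1$. For $1\le y\le3$ it is at least $(y-1)(3/y-1)\iota_1$. Also $\delta_1=y\iota_1-\iota_0\le(y-1)\iota_1$. Consequently,
$$
3\delta_0+\delta_2\ge0\ \text{ always},\qquad 3\delta_0+\delta_2\ge\tfrac12(\delta_1)_+\ \text{ if }y\le2. \tag{17}
$$

**Step 2. Splitting the integral.** Let $x_0=\Phi^{-1}(3/4)<0.675$. Put $g_1(x)=\Phi(-x)\wedge\frac14$ and $g_2(x)=(\Phi(-x)-\frac14)_+$. Since $Q_\nu(x)=\mathbb P(U-V\le-1)+\Phi(-x)(P_0+P_1)$,
$$
J(\nu)=\int_0^\infty\big\{\mathbb P(U-V\le-1)+g_1(\mu/\nu)(P_0+P_1)\big\}\,d\mu+\int_0^{x_0}\nu g_2(x)(P_0+P_1)\,dx.
$$
We differentiate the first integrand in $\nu$ with $\mu$ fixed, and the second with $x$ fixed. Both are locally Lipschitz in $\nu$.

With $\mu$ fixed, $g_1(\mu/\nu)$ is nondecreasing in $\nu$, and
$$
\partial_\nu a=\partial_\nu b=\beta(x)-x\beta'(x)=\pi^{-1/2}e^{-x^2/4}=:\kappa(x).
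$$
By (16) and (17), the derivative of the first integrand is at least
$$
\kappa\{(1-g_1)\delta_0+g_1\delta_2\}\ge\kappa g_1(3\delta_0+\delta_2)\ge0.
$$
With $x$ fixed, (16) gives
$$
\partial_\nu\{\nu(P_0+P_1)\}=P_0+P_1+a(P_{-1}-P_1)+b(P_2-P_0)=P_0-\mu\delta_1.
$$
Apply Tonelli's theorem to the first integral and Fubini's theorem to the second. For $0<\nu_1<\nu_2$,
$$
J(\nu_2)-J(\nu_1)\ge\int_{\nu_1}^{\nu_2}\!\int_0^\infty\Big[g_2P_0+\nu\big\{\kappa g_1(3\delta_0+\delta_2)-xg_2\delta_1\big\}\Big]\,dx\,d\nu. \tag{18}
$$

**Step 3. Positivity.** For $x\ge x_0$ we have $g_2=0$, so the expression in braces is nonnegative by (17).

For $x<x_0$, convexity gives $\beta(x)\ge\pi^{-1/2}-x/2\ge x/3$. Thus $y^2=1+x/\beta(x)\le4$. In this range $g_1=1/4$ and $\kappa\ge1/2$, so (17) gives
$$
\kappa g_1(3\delta_0+\delta_2)\ge(\delta_1)_+/16.
$$
Convexity of $\Phi(-x)$ on $[0,x_0]$ gives $xg_2(x)\le x(1-x/x_0)/4\le1/16$. So the expression in braces is again nonnegative. Since $g_2P_0>0$ on $(0,x_0)$, the right side of (18) is positive. ∎
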